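\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\vx}{{\bf x}}
\newcommand{\vz}{{\bf z}}
\newcommand{\vX}{{\bf X}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\pkonv}{\stackrel{p}{\rightarrow}}
\newcommand{\dkonv}{\stackrel{d}{\rightarrow}}

\begin{document}

\title{Nonparametric Model Checking in Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Consider the heteroscedastic nonparametric regression of a response on $d$ covariates. Zambom and Akritas (2012) proposed an ANOVA-type test for the significance of one covariate, based on Nadaraya--Watson residuals, and derived its null distribution for $d\le4$. Assuming a bounded design density, we show that the same test is asymptotically valid for every $d$, and we find exactly the bandwidths for which this is so. Let $h$ be the bandwidth, $p=o(n)$ the ANOVA cell size and $q=\min(1,nh^{d-1})$. The standardized statistic is asymptotically $N(0,1)$ in all null models with two derivatives if and only if $nq^2\to\infty$ and $npq^2h^8\to0$. This range is never empty, and a nonempty range exists for every positive H\"older smoothness. The limit under local alternatives is also derived. Finally, we address the conjecture that other regression estimators may be used. Under a condition on the joint law, the limit holds, without sample splitting, for every estimator computed from the null model variables whose in-sample error is $o_p(n^{-1/4})$, and we give a weaker condition which is necessary and sufficient.

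\medskip
\noindent\textbf{Keywords:} Nonparametric regression; Lack-of-fit tests; Small bandwidths; Quadratic forms; Curse of dimensionality.

\section{Introduction}

Let $Y$ be a response, let $\vX=(\vX_1,X_2)$ be a $d$ dimensional covariate with $X_2$ univariate, and write $m(\vX)=E(Y|\vX)$. Whether $m$ depends on $X_2$ is the basic question of both model checking and test-based variable selection. Zambom and Akritas (2012), henceforth ZA, fit $Y$ on $\vX_1$ by kernel regression, order the residuals by $X_2$, and compare the mean squares MST and MSE of a one-way layout whose cells consist of $p$ consecutive residuals. The construction builds on Akritas and Papadatos (2004) and Wang, Akritas and Van Keilegom (2008). The main theorem of ZA states that, for fixed $p$ and under the null hypothesis,
\begin{equation}\label{ZAlimit}
n^{1/2}(MST-MSE)\dkonv N(0,V_p\tau^2),\qquad V_p=\frac{2p(2p-1)}{3(p-1)},
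\end{equation}
with $\tau^2$ as in (\ref{tau}) below, provided the bandwidth $h$ satisfies
\begin{equation}\label{ZAcond}
nh^8\to0\quad\mbox{and}\quad nh^{2(d-1)}/(\log n)^2\to\infty .
\end{equation}
These requirements are compatible only if $d\le4$. ZA conjectured that (\ref{ZAlimit}) persists for a wide class of other estimators. Zambom and Akritas (2014, 2015) treated local polynomials. With $s$ derivatives their conditions allow $d-1<2s$, so that two derivatives again give $d\le4$.

The first objective of this paper is to remove the restriction on the dimension without changing the test and without adding smoothness. We replace (\ref{ZAcond}) by necessary and sufficient conditions, which can be met for every $d$, and we let the cell size be any $p=o(n)$. For $d\ge9$ the admissible bandwidths are so small that the kernel estimator is inconsistent, but the variance estimator of ZA adjusts to this by itself. The second objective is to determine which other estimators give (\ref{ZAlimit}). For local polynomials we extend the range to $d-1<4s$, and for general estimators we obtain a criterion that uses no property of the fitting algorithm.

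Section \ref{sec:main} describes the test and states the results. Section \ref{sec:comp} compares them with earlier work. The proofs are in the Appendix.

\section{Nonparametric Model Checking}\label{sec:main}

\subsection{The Hypothesis and the Test Statistic}

Let $(Y_i,\vX_{1i},X_{2i})$, $i=1,\ldots,n$, be iid copies of $(Y,\vX_1,X_2)$. Put $D=d-1$, $\zeta=Y-m(\vX)$ and $\sigma^2(\vX)=\Var(\zeta|\vX)$. The distribution function $F_{X_2}$ is assumed continuous, so that $U=F_{X_2}(X_2)$ is uniform on $[0,1]$. The hypothesis is
\[
H_0:\ m(\vx_1,x_2)=m_1(\vx_1).
\]
For a kernel $K$ and a symmetric positive definite bandwidth matrix $H_n$, set $K_n(\vz)=K(H_n^{-1}\vz)$. The Nadaraya--Watson residuals are
\begin{equation}\label{NW}
\hat\xi_i=Y_i-\sum_{j=1}^nw_{ij}Y_j,\qquad
w_{ij}=\frac{K_n(\vX_{1i}-\vX_{1j})}{\sum_{l=1}^nK_n(\vX_{1i}-\vX_{1l})}.
\end{equation}
As in ZA, observation $i$ takes part in its own fit.

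Let $R_i$ be the rank of $X_{2i}$, and for $r\in\mathbb R^n$ let $r_{[j]}$ be the entry whose index has rank $j$. Let $p\ge3$ be odd. It may depend on $n$, and we always assume $p=o(n)$. The \emph{windows} are the $\bar n=n-p+1$ sets of $p$ indices with consecutive ranks. Each window supplies one cell of residuals, and MST and MSE are the treatment and error mean squares of the resulting balanced layout. Define
\begin{equation}\label{tau}
\tau^2=E\big[\{E(\zeta^2|X_2)\}^2\big],\qquad
\hat\tau^2=\frac1{4(n-3)}\sum_{j=2}^{n-2}(\hat\xi_{[j]}-\hat\xi_{[j-1]})^2(\hat\xi_{[j+2]}-\hat\xi_{[j+1]})^2 .
\end{equation}
The test of ZA rejects $H_0$ when
\[
T_n=\frac{n^{1/2}(MST-MSE)}{V_p^{1/2}\,\hat\tau}
\]
exceeds the upper $\alpha$ point $z_\alpha$ of $N(0,1)$. We set $T_n=0$ if $\hat\tau=0$.

\subsection{Asymptotic results}

\subsubsection{Asymptotic null distribution}

A function is H\"older of order $s>0$ if its derivatives of order $\lceil s\rceil-1$ are H\"older continuous with exponent $s+1-\lceil s\rceil$. We use the following conditions.
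\begin{itemize}
\item[(C1)] Given $\vX_1$, the variable $U$ has a bounded density $g(u|\vX_1)$.
\item[(C2)] $\sup_{\vx}\sigma^2(\vx)<\infty$ and $0<E\zeta^4<\infty$.
\item[(C3)] $\vX_1$ has a density $f$ whose support $\cS\subset\mathbb R^D$ is compact and convex, and $f$ is bounded away from zero and infinity on $\cS$.
\item[(C4)] $K$ is even, nonnegative and bounded, has bounded support, and is bounded away from zero near the origin. The eigenvalues of $H_n$ are of exact order $h\to0$.
\item[(C5)] For some $0<s\le2$, $m_1$ is H\"older of order $s$ on $\cS$. If $s>1$, $f$ is H\"older of order $s-1$ on $\cS$.
\end{itemize}
Two sequences govern the behavior of the test:
\[
q=\min(1,nh^D),\qquad N=npq^2 .
\]

\begin{thm}\label{thm:null}
Let $d\ge2$ be arbitrary, and assume (C1)--(C5) and $H_0$.
\begin{enumerate}
\item ({\bf Validity}) If
\begin{equation}\label{window}
nq^2\to\infty\quad\mbox{and}\quad Nh^{4s}\to0,
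\end{equation}
then $T_n\dkonv N(0,1)$. If in addition $nh^D\to\infty$, then $\hat\tau\pkonv\tau$, so that (\ref{ZAlimit}) holds for fixed $p$.
\item ({\bf Bandwidth too small}) If $\liminf nq^2<\infty$, then $\limsup P(\hat\tau=0)>0$, and $T_n$ does not converge to $N(0,1)$.
\item ({\bf Bandwidth too large}) There is a null model, with normal errors and infinitely differentiable regression function and design density, in which the following holds whenever $nq^2\to\infty$. If $Nh^8\not\to0$, then $\limsup P(T_n>z_\alpha)>\alpha$. If $Nh^8\to\infty$, then $P(T_n>z_\alpha)\to1$.
\end{enumerate}
Thus, for $s=2$, $T_n\dkonv N(0,1)$ in all null models satisfying the conditions if and only if (\ref{window}) holds.
\end{thm}

For fixed $p$, condition (\ref{window}) reads
\[
n^{-3/(2D)}\ll h\ll\max\{n^{-1/(4s)},\,n^{-3/(2D+4s)}\},
\]
which can be met for every $D$ and every $s>0$. With $s=2$, the unstandardized limit (\ref{ZAlimit}) holds under $nh^8\to0$ and $nh^{d-1}\to\infty$, and so is available for $d\le8$.

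The form of (\ref{window}) has a simple explanation. An observation with no other $\vX_{1j}$ within a distance of order $h$ has residual zero. The others form a fraction of order $q$ of the sample. Hence $N$ is the order of the number of pairs of nonzero residuals that share a window, and it takes over the role of the sample size.

\medskip\noindent
{\bf Remarks.} 1) The moment and smoothness assumptions are no stronger than those of ZA, and their Lipschitz condition on $E(\zeta^2|X_2)$ is not needed. Conditions (C3) and (C4) specify the shapes of the support and of the kernel, which ZA leave open. Condition (C1) is an addition. It holds if the joint density of $\vX$ is bounded and the two marginal densities are bounded away from zero.

2) Condition (C1) cannot simply be dropped. Let $X_2=X_1$ be uniform, $m=0$, $\zeta\sim N(0,1)$, $K$ the indicator of $[-1/2,1/2]$, $p$ fixed and $h=n^{-2/3}$. With probability tending to one, any two residuals in a common window have conditional covariance $\sum_kw_{ik}w_{jk}-w_{ij}-w_{ji}\le-w_{ji}\le-1/(2nh)$ given the design. The first term of (\ref{Q}) then has conditional mean below $-c/h$ and variance $O(n)$. Hence $T_n\pkonv-\infty$, although (\ref{window}) holds.

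3) The bandwidth $h\asymp n^{-1/(d+3)}$, which is customary for estimating $m_1$, satisfies (\ref{window}) with $s=2$ and fixed $p$ exactly when $d\le4$. For $d\ge6$ it makes the rejection probability tend to one in the null model of part 3.

\subsubsection{Asymptotics under local alternatives}

Keep the law of $(\vX,\zeta)$ fixed and, for a bounded measurable $\delta$, consider
\begin{equation}\label{alt}
H_1:\ m(\vx)=m_1(\vx_1)+N^{-1/4}\delta(\vx).
\end{equation}
Put $\delta_0(\vX)=\delta(\vX)-E\{\delta(\vX)|\vX_1\}$ and
\[
\theta_n(\vx_1)=E(1-w_{ii}|\vX_{1i}=\vx_1),\qquad
e_i=\zeta_i-\sum_jw_{ij}\zeta_j,\qquad
\tau_n^2=E\big[\{E(e_i^2|X_{2i})\}^2\big].
\]
The proofs show that $\theta_n$ and $\tau_n$ are of exact order $q$.

\begin{thm}\label{thm:alt}
Assume (C1)--(C5), (\ref{window}) and (\ref{alt}). Then $T_n-\Theta_n\dkonv N(0,1)$, where
\[
\Theta_n=\Big(\frac p{V_p}\Big)^{1/2}\frac{E\big[\{E(\theta_n(\vX_1)\delta_0(\vX)|X_2)\}^2\big]}{q\,\tau_n}=O(1).
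\]
\begin{enumerate}
\item ({\bf Local Additive Alternatives}) If $\delta$ depends only on $x_2$ and $E\delta_0^2>0$, then $\liminf\Theta_n>0$.
\item ({\bf Local General Alternatives}) If $nh^D\to\infty$, then
\[
\Theta_n=(p/V_p)^{1/2}\,\tau^{-1}E\big[\{E(\delta_0(\vX)|X_2)\}^2\big]+o(1).
\]
\end{enumerate}
\end{thm}

So the test has nontrivial local power in every dimension. Theorem 2.2 of ZA has $\Var\,\delta(\vX)$ in place of $E[\{E(\delta_0|X_2)\}^2]$. The two agree for additive alternatives with independent covariates, but in general that formula needs correction. For example, with independent uniform covariates and $\delta=(x_1-1/2)(x_2-1/2)$ the shift is zero.

\subsection{Practical considerations}

\subsubsection{Using local polynomial estimators of $m_1$}

\begin{thm}\label{thm:lp}
Assume (C1)--(C4) and $H_0$, and let $m_1$ be H\"older of any order $s>0$. Form the residuals from a local polynomial fit of degree at least $\lceil s\rceil-1$. If
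\[
nph^{4s}\to0\quad\mbox{and}\quad nh^D/\log n\to\infty,
\]
then $T_n\dkonv N(0,1)$ and $\hat\tau\pkonv\tau$.
\end{thm}

For fixed $p$ this gives (\ref{ZAlimit}) whenever $d-1<4s$, with no smoothness of the design density.

\subsubsection{Using arbitrary estimators of $m_1$}

Let $Z=(\vX_1,Y)$, and let the fitted values $\hat m_1(\vX_{1i})$ be any measurable functions of $Z_1,\ldots,Z_n$ and of randomness independent of the sample. This covers backfitting, penalized and tree-based methods, and dimension reduction applied to $(\vX_1,Y)$, with any tuning based on these variables. Conditions (C1)--(C5) are replaced by the following one.
\begin{itemize}
\item[(C6)] Given $Z$, the variable $U$ has a density $g(u|Z)\le G(Z)$, where $E\{(1+\zeta^2)G(Z)\}<\infty$. Moreover $0<E\zeta^4<\infty$.
\end{itemize}
By Bayes' formula, the bound on $g$ follows from (C1) if the conditional density of $Y$ given $\vX$, with respect to some measure $dy$, is at most $\bar f(y|\vX_1)$, where $E\int\{1+(y-m_1(\vX_1))^2\}\bar f(y|\vX_1)dy<\infty$. Examples are binary responses, and normal errors with $\sigma(\vx)$ bounded away from zero and infinity.

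For $y\in\mathbb R^n$ put
\[
|y|_n^2=\frac1n\sum_iy_i^2,\qquad |y|_G^2=\frac1n\sum_iy_i^2G(Z_i),\qquad \bar y(u)=\frac1n\sum_iy_i\,g(u|Z_i).
\]
Let $\Delta$ be the vector of errors $\hat m_1(\vX_{1i})-m_1(\vX_{1i})$, centered at their average, and let $\Omega_n=\int_0^1\bar\Delta(u)^2du$. Thus $\Omega_n$ measures only the part of the fitting error that can be predicted from $X_2$.

\begin{thm}\label{thm:any}
Let $p$ be fixed and $\hat\xi_i=Y_i-\hat m_1(\vX_{1i})$. Assume $H_0$, (C6) and $|\Delta|_n|\Delta|_G\pkonv0$. Then $\hat\tau\pkonv\tau$, and the following hold.
\begin{enumerate}
\item If $n^{1/2}\Omega_n\pkonv0$, then (\ref{ZAlimit}) holds. Both requirements on $\Delta$ are met if $|\Delta|_n=o_p(n^{-1/4})$.
\item Set $g=0$ outside $[0,1]$, and suppose that $E\int\{g(u+t|Z)-g(u|Z)\}^2du\le Ct^{1/2}$ for $t>0$. Then
\[
n^{1/2}(MST-MSE)=\Xi_n+\{p+o_p(1)\}n^{1/2}\Omega_n,\qquad \Xi_n\dkonv N(0,V_p\tau^2),
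\]
and (\ref{ZAlimit}) holds if and only if $n^{1/2}\Omega_n\pkonv0$.
\end{enumerate}
\end{thm}

For instance, if $X_2$ is independent of $(\vX_1,Y)$, then $\Omega_n=0$ and in-sample consistency at any rate is enough. Estimators that use the values $X_{2i}$, such as the marginal integration variant of ZA, are not covered.

\section{Comparison with Other Model Checking Procedures}\label{sec:comp}

\subsection{Brief literature review}

The closest results are those of ZA and of Zambom and Akritas (2014, 2015), described in the Introduction. Zambom and Wang (2026) use the statistic in an ARCH model. They let $p\to\infty$ with $p^5/n\to0$, and assume that the unknown function lies in a spline space and is estimated at rate $n^{-1/2}$.

A second class of tests smooths the residuals over $\vX_1$; see Fan and Li (1996), Lavergne and Vuong (2000), and Lavergne, Maistre and Patilea (2015). The last of these needs smoothness above $D/4$, of the design density as well as the regression function. The projection test of Song and Yuan (2026) detects $n^{-1/2}$ alternatives, also under smoothness that grows with the dimension. A third class accommodates general regression methods through sample splitting; see Lundborg, Kim, Shah and Samworth (2024), Escanciano (2026), and Liu, Zhu, Liao, Tian and Zhou (2026). Tests in these two classes can detect interactions that the ANOVA-type test misses.

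Several ideas used here come from elsewhere. Differences between unusually close design points are used for variance estimation by Robins, Li, Tchetgen and van der Vaart (2008) and Shen, Gao, Witten and Han (2020). That a suitably standardized statistic can stay normal when its kernel estimator is inconsistent is the theme of Cattaneo, Crump and Jansson (2014). Conditioning on the data used in a fit, in order to avoid sample splitting, is the device of Shah and Peters (2020). They use it under conditional independence, whereas $H_0$ restricts only the conditional mean.

\subsection{Comparison of rates}

Let $s=2$, $h=n^{-a}$ and $p\asymp n^b$ with $0\le b<1$. Then $N\asymp n^{1+b-2(aD-1)_+}$, and (\ref{window}) becomes $a<3/(2D)$ and $1+b-2(aD-1)_+<8a$. Let $(a,b)$ approach $(1/D,1)$ if $D\le4$, $(2/(D+4),1)$ if $4\le D\le12$, and $(3/(2D),12/D)$ if $D\ge12$. The exponent of the detection rate $N^{-1/4}$ in Theorem \ref{thm:alt} then approaches
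\[
\min\Big\{\frac12,\ \frac4{d+3},\ \frac3{d-1}\Big\}.
\]
This exceeds the exponent $1/4$ of ZA for all $d\le12$. Table \ref{tab} lists some values. All statements here are asymptotic and concern a fixed law of $(\vX,\zeta)$. For large $d$ the quantity $nq^2$ grows slowly, and we make no claim about accuracy in moderate samples.

\begin{table}[ht]
\caption{Admissible exponents $a$ for fixed $p$, and limiting detection exponent for growing $p$}\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcccccc}
\hline\hline
$d$ & 2 & 4 & 5 & 8 & 13 & 25\\
\hline
Condition (\ref{ZAcond}) & $(\frac18,\frac12)$ & $(\frac18,\frac16)$ & none & none & none & none\\
Condition (\ref{window}) & $(\frac18,\frac32)$ & $(\frac18,\frac12)$ & $(\frac18,\frac38)$ & $(\frac18,\frac3{14})$ & $(\frac3{32},\frac18)$ & $(\frac3{56},\frac1{16})$\\
Detection exponent & $\frac12$ & $\frac12$ & $\frac12$ & $\frac4{11}$ & $\frac14$ & $\frac18$\\
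\hline\hline
\end{tabular}
\end{table}

\appendix
\bigskip
\noindent{\huge\bf Appendix}

\section{Auxiliary Results}

The letters $C,c$ denote positive constants that do not depend on $n$, $p$ or any index. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_2$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$. Let $\vX_i=(\vX_{1i},X_{2i})$ and $\sigma_i^2=\sigma^2(\vX_i)$, and let $\cX$ and $\cU$ be generated by all the $\vX_i$ and by all the $U_i$, respectively. For a function $\phi$ put $\phi_U=(\phi(U_i))_{i\le n}$. Write $i\sim j$ if $0<|R_i-R_j|\le p$.

We use the inequality of Efron and Stein (1981) in this form: if $F$ is a function of independent variables and $F_k$ does not depend on the $k$th of them, then $\Var F\le\sum_kE(F-F_k)^2$.

For $i\ne j$ let $pa_{ij}$ be the number of windows containing both $i$ and $j$, and put $a_{ii}=0$, $A=(a_{ij})$. Then $a_{ij}\le(1-|R_i-R_j|/p)_+$, with equality if $j\ne i$ and $p\le R_i\le\bar n$. Let $\bar np\ell_i$ be the number of windows containing $i$, so that $0\le\ell_i\le1/\bar n$ and $\sum\ell_i=1$. For data $r\in\mathbb R^n$ the grand mean is $\ell^\top r$, and the squared cell totals add up to $\bar np\sum\ell_ir_i^2+pr^\top Ar$. Substitution in the two mean squares gives
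\begin{equation}\label{Q}
Q(r):=(\bar n-1)(MST-MSE)=\frac{\bar np-1}{\bar n(p-1)}\,r^\top Ar-\bar np(\ell^\top r)^2+\sum_i\ell_ir_i^2 .
\end{equation}
The associated symmetric bilinear form $Q(\cdot,\cdot)$ has norm at most $Cp$, and
\[
T_n=\{1+o(1)\}\,Q(\hat\xi)/\{(nV_p)^{1/2}\hat\tau\}.
\]
Put $\Pi(r)_j=(r_{[j]}-r_{[j-1]})(r_{[j+2]}-r_{[j+1]})$, so that $4(n-3)\hat\tau^2=\|\Pi(\hat\xi)\|^2$. Expanding the products shows that
\begin{equation}\label{Pi}
\|\Pi(x+y)-\Pi(x)\|^2\le C\sum_{0<|R_i-R_j|\le3}y_i^2(x_j^2+y_j^2).
\end{equation}

A \emph{band matrix} is a symmetric matrix $L$, determined by the ranks, whose entries lie in $[0,1]$ and vanish unless $i\sim j$, and whose row sums are at most a constant $\lambda\asymp p$, with equality in all but $O(p)$ rows. We need three of them:
\begin{itemize}
\item $A$, with $\lambda=p-1$;
\item $A^{(2)}=(a_{ij}^2)$, with $\lambda=(p-1)(2p-1)/(3p)$;
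\item $A^\circ$, defined by $r^\top A^\circ r=\sum_{j=2}^{n-2}(r_{[j-1]}+r_{[j]})(r_{[j+1]}+r_{[j+2]})$, with $\lambda=4$.
\end{itemize}
Neither $A^\circ$ nor $\hat\tau$ depends on the cell size, and in statements about them we take $p=3$.

\begin{lemma}\label{lem:compact}
If $\{\phi_n\}$ is relatively compact in $L^2[0,1]$ and $L$ is a band matrix, then
\[
\phi_{nU}^\top L\phi_{nU}=n\lambda\{\|\phi_n\|_2^2+o_p(1)\},\qquad Q(\phi_{nU})=np\{\Var\,\phi_n(U)+o_p(1)\}.
\]
Under (C1), the functions $\phi_n(u)=E\{\alpha_n(\vX_1)\psi(\vX)|U=u\}$ form a relatively compact set if $\psi$ is bounded and the $\alpha_n$ are uniformly bounded.
\end{lemma}

\begin{proof}
By the Glivenko--Cantelli theorem, $\max_{i\sim j}|U_i-U_j|\pkonv0$. For a fixed continuous $\phi$ it follows that $\phi_U^\top L\phi_U/(n\lambda)\pkonv\|\phi\|_2^2$ and $\ell^\top\phi_U\pkonv\int\phi$. Since $\|L\|\le\lambda$, $\|\ell\|^2\le1/\bar n$ and $E\|\phi_U\|^2=n\|\phi\|_2^2$, both statements extend to $\phi_n$ by approximation from a finite net of continuous functions. Now apply (\ref{Q}). The last claim holds because the integral operator with the bounded kernel $\psi g$ is Hilbert--Schmidt, hence compact.
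\end{proof}

\begin{lemma}\label{lem:nbr}
Let $(Z_i,U_i)$ be iid, with $U$ uniform and with a conditional density $g(u|Z)\le G(Z)$, $EG<\infty$. Let $\cG$ be generated by the $Z_i$ and by any randomness independent of the sample. Write $g_k=g(\cdot|Z_k)$, $G_k=G(Z_k)$ and $P_k(I)=\int_Ig_k$. There are $\varepsilon_n\to0$ and events $E_n\in\cG$ with $P(E_n)\to1$ on which $\sum G_k\le Cn$, $\max G_k\le\varepsilon_nn$, and the following hold.
\begin{enumerate}
\item[(a)] For all intervals $I\subset[0,1]$ and index sets $J$ with $|J|\le4$,
\[
\Big|\sum_kP_k(I)-n|I|\Big|\le\varepsilon_n(1+n|I|),\qquad P(\#\{k\notin J:U_k\in I\}\le p\,|\,\cG)\le Ce^{-cn|I|/p}.
\]
\item[(b)] $P(i\sim j|\cG)\le C(p/n)\min(G_i,G_j)$.
\item[(c)] If $G$ is bounded, then $P(i\sim j,\,i'\sim j'|\cG)\le C(p/n)^2$ for $\{i,j\}\ne\{i',j'\}$, and for all $k$ and $\psi\ge0$,
$E[1\{i\sim j\}\psi(Z_k,U_k)|\cG]\le C(p/n)E[\psi(Z_k,U_k)|Z_k]$.
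\end{enumerate}
\end{lemma}

\begin{proof}
The bounds on the $G_k$ follow from $EG<\infty$. Divide $[0,1]$ into $n^2$ equal cells $I'$. The variables $n^2P_k(I')\in[0,G_k]$ are iid with mean one. Apply Hoeffding's inequality and a union bound to $n^2P_k(I')1\{G_k\le t\}$, for fixed $t$. This gives
\[
\max_{I'}\Big|n\sum_kP_k(I')-1\Big|\le2E(G1\{G>t\})+o_p(1),
\]
so the maximum tends to zero in probability. Every interval is a union of cells up to two cells, which proves the first part of (a). The count in the second part is a sum of conditionally independent indicators with total mean $\mu\ge n|I|/2-5$. The probability is therefore at most $e\,E(e^{-\#/p}|\cG)\le\exp\{1-(1-e^{-1/p})\mu\}$.

If $i,j\in J$, part (a) bounds the probability of $i\sim j$, given $\cG$ and $(U_l)_{l\in J}$, by $Ce^{-cn|U_i-U_j|/p}$. Integration over $U_i$ or $U_j$ gives (b) and, with $J=\{i,j,k\}$, the second claim of (c). For the first claim of (c), use the geometric mean of the two exponential bounds, and integrate first over an index that belongs to only one of the pairs.
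\end{proof}

Let $B$ be an $n\times n$ matrix and $\cA\subset\{1,\ldots,n\}$, both determined by $\vX_{11},\ldots,\vX_{1n}$, and let $q\le1$ be a sequence with $nq^2\to\infty$. Call $(B,\cA)$ \emph{$q$-regular} if
\begin{itemize}
\item[(R1)] the row and column sums of $(|B_{ij}|)$ are at most $C$, and $B_{ij}=0$ unless $i,j\in\cA$;
\item[(R2)] $P(i\in\cA|\vX_i)\le Cq$, and $P(J\subset\cA|\cU)\le Cq^{|J|}$ for $|J|\le3$.
\end{itemize}
By (R1) the matrix $(|B_{ij}|)$ has bounded operator norm. Put $n_i=1\{i\in\cA\}\#\{j\in\cA:j\sim i\}$ and $N=npq^2$. From (R2) and $p=o(n)$,
\begin{equation}\label{ni}
E\sum_in_i\le CN,\qquad E\sum_in_i^2\le CN(1+pq),\qquad \gamma:=(1+pq)/\sqrt N\to0 .
\end{equation}

\begin{lemma}\label{lem:clt}
Assume (C1) and (C2), and let $(B,\cA)$ be $q$-regular. Put $e=B\zeta$ and $v_i=\sum_kB_{ik}^2\sigma_k^2$. Suppose that, for some constants $\tau_n\asymp q$,
\begin{equation}\label{lln}
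v^\top Lv=n\lambda\{\tau_n^2+o_p(q^2)\}\quad\mbox{for }L=A^{(2)}\mbox{ and }L=A^\circ .
\end{equation}
Then (i) $Q(e)/\{(nV_p)^{1/2}\tau_n\}\dkonv N(0,1)$, and (ii) $\|\Pi(e+b)\|^2/(4n\tau_n^2)\pkonv1$ for every $\cX$-measurable $b$ that vanishes outside $\cA$ and satisfies $\max|b_i|=o(1)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the matrix of the form.} Let $M=B^\top AB$ and $\Lambda_{ij}=\sum_k|B_{ik}B_{jk}|\le C$. We have $\sum_{i,j}\Lambda_{ij}\le C|\cA|=O_p(nq)$. Lemma \ref{lem:nbr}, with $Z=\vX_1$, gives
\begin{equation}\label{Lam}
\sum_{i\sim j}\Lambda_{ij}=O_p(pq),\qquad
\sum_{i\sim j,\ i'\sim j',\ \{i,j\}\ne\{i',j'\}}\Lambda_{ii'}\Lambda_{jj'}=O_p(p^2q^2).
\end{equation}
In particular $\sum_k|M_{kk}|=O_p(pq)=o_p(\sqrt N)$. Expand $M_{kl}^2$ as a sum over $(i,j)$ and $(i',j')$, and use (\ref{Lam}) for the terms with $(i,j)\ne(i',j')$. For random vectors $y,z$ with bounded entries this yields
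\begin{equation}\label{trace}
\sum_{k,l}M_{kl}^2y_kz_l=\sum_{i,j}a_{ij}^2\Big(\sum_kB_{ik}^2y_k\Big)\Big(\sum_lB_{jl}^2z_l\Big)+o_p(N).
\end{equation}
Only the rows and columns of $A$ indexed by $\cA$ enter $M$. Hence $\|M\|_F^2\le C\sum n_i$ and $\|M\|\le C\max n_i$. At least $n_i/2$ of the indices counted by $n_i$ lie on one side of $i$, and each of them has $n_j\ge n_i/2$. So $\max n_i^3\le8\sum n_j^2$, and (\ref{ni}) gives
\begin{equation}\label{Mnorm}
\|M\|_F^2=O_p(N),\qquad\|M\|^2=O_p(\gamma^{2/3}N).
\end{equation}

\emph{Step 2: truncation.} Let $t=\gamma^{-1/24}\to\infty$. Let $\zeta_k'$ be $\zeta_k1\{|\zeta_k|\le t\}$ centered given $\vX_k$, and put $\zeta_k''=\zeta_k-\zeta_k'$. The variances $\check\sigma_k^2=\Var(\zeta_k''|\vX_k)$ are bounded, and $E\check\sigma_k^2\to0$. By (R2), $E\sum_{k\in\cA}E(\check\sigma_k^2|\vX_{1k})=o(nq)$. Lemma \ref{lem:nbr}(c) then gives
\begin{equation}\label{tail}
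\sum_{i\sim j,\ j\in\cA}\ \sum_kB_{ik}^2\check\sigma_k^2=O_p(p|\cA|/n)\,o_p(nq)=o_p(N).
\end{equation}

\emph{Step 3: proof of (i).} Put $\Psi(x)=\sum_{k\ne l}M_{kl}x_kx_l$. Since $\Var(\ell^\top e|\cX)\le C|\cA|/n^2$, the last two terms of $Q(e)$ in (\ref{Q}) are $O_p(1+pq)$. Hence
\[
Q(e)=\{p/(p-1)+o(1)\}\Psi(\zeta)+o_p(\sqrt N).
\]
By (\ref{trace}) and (\ref{lln}),
\[
\Var(\Psi(\zeta)|\cX)=2v^\top A^{(2)}v+o_p(N)=(1-1/p)^2nV_p\tau_n^2+o_p(N),
\]
and $nV_p\tau_n^2\asymp N$. The difference $\Psi(\zeta)-\Psi(\zeta')=\sum_{k\ne l}M_{kl}\zeta_k''(\zeta_l+\zeta_l')$ has conditional second moment at most $C\sum M_{kl}^2\check\sigma_k^2$. This is $o_p(N)$ by (\ref{trace}) and (\ref{tail}), so it suffices to treat $\Psi'=\Psi(\zeta')$.

Theorem 2.1 of de Jong (1987) applies to a sum $\sum_{k<l}\Psi_{kl}$ of degenerate functions of pairs of independent variables, normalized to have variance one. It gives convergence to $N(0,1)$ if $\max_k\sum_lE\Psi_{kl}^2\to0$ and the fourth moment tends to 3. Here the first condition follows from $\sum_lM_{kl}^2\le\|M\|^2=o_p(N)$.

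The nonzero terms of $E(\Psi'^4|\cX)$ correspond to multigraphs with four edges and no vertex of degree one. Let $S=\sum_k(\sum_lM_{kl}^2)^2\le\|M\|^2\|M\|_F^2$. Pairs of disjoint double edges contribute $3\Var(\Psi'|\cX)^2+O(S)$. Four-cycles contribute $O(\mathrm{tr}\,\tilde M^4+S)$, where $\tilde M$ is the off-diagonal part of $M$ scaled on both sides by the conditional standard deviations of the $\zeta'_k$. The remaining graphs are a fourfold edge, two adjacent double edges, and a triangle with one edge doubled, and they contribute $O(t^8S)$. By (\ref{Mnorm}),
\[
|E(\Psi'^4|\cX)-3\Var(\Psi'|\cX)^2|\le Ct^8\|M\|^2\|M\|_F^2=O_p(\gamma^{1/3}N^2).
\]
Applying de Jong's theorem given $\cX$, along subsequences on which its conditions hold almost surely, proves (i).

\emph{Step 4: proof of (ii).} Here $p=3$. Let $\chi_k=E(\zeta_k^4|\vX_k)$ and $\chi^*=\max_{k\in\cA}\chi_k$. For each $\varepsilon>0$ we have $P(\chi^*>\varepsilon nq)\le CnqP(\chi_k>\varepsilon nq)\to0$. Together with (\ref{Lam}) this shows that $(1+\chi^*)\sum_{i\sim j}\Lambda_{ij}=o_p(N)$. Let each of $x,y$ be one of $\zeta,\zeta',\zeta''$, and let each of $\alpha,\beta$ be a row of $B$ or a difference of two rows. By conditional independence,
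\begin{equation}\label{mixed}
\big|\Cov\{(\alpha^\top x)^2,(\beta^\top y)^2\,|\,\cX\}\big|\le C(1+\chi^*)\sum_k|\alpha_k\beta_k| .
\end{equation}
Since also $|\Cov(e_i,e_j|\cX)|\le C\Lambda_{ij}$, we obtain
\[
E(\|\Pi(e)\|^2|\cX)=v^\top A^\circ v+o_p(N)=4n\tau_n^2+o_p(N).
\]
By (\ref{Pi}), (\ref{mixed}) and (\ref{tail}), $E(\|\Pi(e)-\Pi(B\zeta')\|^2|\cX)=o_p(N)$. By (\ref{Pi}) again,
\[
E(\|\Pi(e+b)-\Pi(e)\|^2|\cX)\le C\max_ib_i^2\sum_in_i=o_p(N).
\]
Finally, an entry of $\Pi(B\zeta')$ vanishes unless two of its four indices lie in $\cA$. Changing $\zeta_k'$ therefore changes $\|\Pi(B\zeta')\|^2$ by at most $Ct^4\sum_i|B_{ik}|n_i$. By the Efron--Stein inequality its conditional variance is at most $Ct^8\sum n_i^2=o_p(N^2)$. The triangle inequality now gives (ii).
\end{proof}

For the Nadaraya--Watson residuals take $B=I-(w_{ij})$, and let $\cA$ be the set of $i$ such that $w_{ij}>0$ for some $j\ne i$. For $\vx\in\cS$ define
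\[
K_{\vx}^*(\vz)=E\,\frac{(n-1)K_n(\vz)}{K(0)+K_n(\vz)+\sum_{k=3}^nK_n(\vx-\vX_{1k})},\qquad
\omega_k=\int_{\cS}\frac{K_n(\vx-\vX_{1k})\,d\vx}{K(0)+\sum_{l=1}^nK_n(\vx-\vX_{1l})}.
\]
The function $K^*_{\vx}$ is even, and for bounded $\psi$,
\begin{equation}\label{Kstar}
E\Big\{\sum_{j\ne i}w_{ij}\psi(\vX_{1j})\,\Big|\,\vX_{1i}=\vx\Big\}=\int K_{\vx}^*(\vz)\psi(\vx+\vz)f(\vx+\vz)\,d\vz .
\end{equation}

\begin{lemma}\label{lem:weights}
Assume (C1), (C3), (C4) and $nq^2\to\infty$, where $q=\min(1,nh^D)$. Then
\begin{enumerate}
\item[(a)] $(B,\cA)$ is $q$-regular;
\item[(b)] $cqh^{-D}1\{\|\vz\|\le ch\}\le K_{\vx}^*(\vz)\le Cqh^{-D}1\{\|\vz\|\le Ch\}$;
\item[(c)] $cq\le E(B_{ii}^2|\vX_{1i})\le\theta_n(\vX_{1i})\le Cq$;
\item[(d)] $E\{w_{ik}|\cU,(\vX_{1l})_{l\ne i}\}\le C\omega_k$ for $i\ne k$, and $E\omega_k^2\le C(q/n)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $c1\{\|\vz\|\le ch\}\le K_n(\vz)\le C1\{\|\vz\|\le Ch\}$. By convexity, a ball of radius $ch$ centered in $\cS$ has probability of exact order $h^D$. Given $\cU$, the $\vX_{1i}$ are independent with the bounded densities $f(\cdot)g(U_i|\cdot)$.

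(a) Cover the ball of radius $Ch$ about $\vX_{1k}$ by a bounded number of sets of diameter $ch$. If such a set contains $l$ sample points, each of them has $w_{ik}\le C/l$. This standard covering argument gives $\sum_iw_{ik}\le C$, and (R1) follows. The first part of (R2) is a union bound. For the second, condition also on the $\vX_{1k}$ with $k\notin J$. Each member of $J\cap\cA$ lies within $Ch$ of one of these points or of another member of $J$. For $|J|=1,2,3$ this gives the bounds $Cq$, $C(q^2+h^D)$ and $C(q^3+qh^D+h^{2D})$. Since $nq\to\infty$, eventually $h^D\le q^2$.

(b), (d) If $S$ is binomial with parameters $l$ and $\pi$, then $E(1+S)^{-2}\le\min\{1,2(l\pi)^{-2}\}$. The denominators in $K_{\vx}^*$ and $\omega_k$ are at least $c(1+S)$, with $l\ge n-2$ and $\pi\ge ch^D$. This gives the upper bound in (b) and, by Minkowski's inequality given $\vX_{1k}$, the bound on $E\omega_k^2$. The lower bound in (b) is Jensen's inequality. For the first part of (d), integrate over $\vX_{1i}$, and note that adding one bounded term to a denominator which is at least $K(0)$ changes it by a bounded factor.

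(c) We have $0\le B_{ii}\le1\{i\in\cA\}$. With conditional probability at least $cq$ another point lies within $ch$ of $\vX_{1i}$, and then $B_{ii}\ge c$.
\end{proof}

\section{Proofs of Theorems}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:null}}]
We begin with an expansion that requires only $nq^2\to\infty$ and also covers the local alternatives. Let $m=m_1+\rho\delta$, with $\rho=0$ or $\rho=N^{-1/4}$, and put
\[
\kappa=h^{\min(s,1)}+\rho,\qquad\eta=h^s+\rho,\qquad\beta_n=\sqrt N\eta^2 .
\]
Write $\hat\xi=e+b$, where $e=B\zeta$ and $b_i=\sum_jw_{ij}\{m(\vX_i)-m(\vX_j)\}$. Then $|b_i|\le C\kappa1\{i\in\cA\}$. With $v$ as in Lemma \ref{lem:clt}, define
\[
\mu_n(u)=E(b_i|U_i=u),\qquad\nu_n(u)=E(v_i|U_i=u),
\]
so that $\tau_n=\|\nu_n\|_2$.

Separating the term $k=i$ in $v_i$ gives $\nu_n(u)=E\{\alpha_n(\vX_1)\sigma^2(\vX)+\alpha_n'(\vX_1)|U=u\}$. By Lemma \ref{lem:weights}(c), $cq\le\alpha_n\le Cq$ and $0\le\alpha_n'\le Cq$. Thus $\tau_n\asymp q$, and $\{\nu_n/q\}$ is relatively compact by Lemma \ref{lem:compact}. That lemma and Lemma \ref{lem:quad} give (\ref{lln}). By Lemma \ref{lem:clt},
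\begin{equation}\label{noise}
Q(e)/\{(nV_p)^{1/2}\tau_n\}\dkonv N(0,1),\qquad\hat\tau/\tau_n\pkonv1 .
\end{equation}
Next, $Q(\hat\xi)=Q(e)+2Q(b,e)+Q(b)$. We have $\kappa^2\le C\eta$ because $s\le2$, and $\eta^2(1+pq)=\gamma\beta_n=o(\beta_n)$. Lemmas \ref{lem:quad} and \ref{lem:cross} therefore give
\[
Q(\hat\xi)=Q(e)+Q(\mu_{nU})+o_p\{\sqrt N(1+\beta_n)\},
\]
and Lemma \ref{lem:mean} gives $|Q(\mu_{nU})|\le Cnpq^2\eta^2=C\sqrt N\beta_n$. Since $(nV_p)^{1/2}\tau_n\asymp\sqrt N$, we conclude that
\begin{equation}\label{expansion}
T_n=T_n^0+\frac{Q(\mu_{nU})}{(nV_p)^{1/2}\tau_n}+o_p(\beta_n),\qquad T_n^0\dkonv N(0,1),
\end{equation}
where the middle term is $O(\beta_n)$.

\medskip\noindent{\bf Part 1.} Here $\rho=0$, and $\beta_n\to0$ by (\ref{window}). So (\ref{expansion}) gives $T_n\dkonv N(0,1)$. Since $w_{ij}\le Cw_{ii}$, we have $|v_i-\sigma_i^2|\le Cw_{ii}$. The binomial bound in the proof of Lemma \ref{lem:weights} gives $E(w_{ii}|\vX_i)\le C/(nh^D)$. If $nh^D\to\infty$, it follows that $\theta_n\to1$ uniformly and $\tau_n\to\tau$. Hence $\hat\tau\pkonv\tau$ by (\ref{noise}).

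\medskip\noindent{\bf Part 2.} Pass to a subsequence on which $nq^2$ is bounded. Then $E|\cA|\le Cnq\le C\sqrt n$. Apply Lemma \ref{lem:nbr} with $Z=\vX_1$ and $p=3$. For large $C'$ and $n$, the event $E_n\cap\{|\cA|\le C'\sqrt n\}$ has probability at least $1/2$, and we condition on $\cG$ in this event. Call the $U_k$ with $k\notin\cA$ separators; their residuals are zero. As in Lemma \ref{lem:nbr}(a), an interval $I$ contains fewer than three separators with probability at most $Ce^{-cn|I|}$.

For $i<j$ in $\cA$, let $I_{ij}$ indicate that fewer than three separators lie between $U_i$ and $U_j$, and let $S=\sum I_{ij}$. Then $E(S|\cG)\le C|\cA|^2/n\le C$. Hence, with conditional probability at least $1/2$, the separators have two properties: the conditional mean $\lambda_0$ of $S$ given them is at most $C$, and every interval of length $C\log n/n$ contains three of them. Condition on such separators.

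Each $I_{ij}$ is now independent of the family of indicators that share no index with it. Theorem 1 of Arratia, Goldstein and Gordon (1989) then bounds $|P(S=0)-e^{-\lambda_0}|$ by the sum of $EI_{ij}EI_{kl}$ over intersecting pairs, plus the sum of $E(I_{ij}I_{kl})$ over distinct intersecting pairs. This is at most $C|\cA|^3(\log n/n)^2\to0$. Thus $P(S=0)$ is bounded away from zero. If $S=0$, no four consecutive residuals include two nonzero ones, and $\hat\tau=0$.

\medskip\noindent{\bf Part 3.} Let $\vX_1$ be uniform on $[0,1]^D$, and write $x^{(1)}$ for the first coordinate of $\vx$. Take $m_1(\vx)=(x^{(1)})^3$, independent standard normal errors, $X_2=U$, and
\[
g(u|\vx)=1+\varphi(\vx)\cos2\pi u .
\]
Here $\varphi$ is smooth and compactly supported in the open cube, with $|\varphi|\le1/2$, $\int\varphi=0$ and $\int x^{(1)}\varphi\ne0$. For small $h$ and $\vx$ in the support of $\varphi$, the even function $K_{\vx}^*=K^*$ does not depend on $\vx$, and (\ref{Kstar}) gives
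\[
E(b_i|\vX_{1i}=\vx)=-3x^{(1)}\int K^*(\vz)(z^{(1)})^2d\vz .
\]
By Lemma \ref{lem:weights}(b) the integral is of exact order $qh^2$. Hence $\mu_n(u)=a_n+a_n'\cos2\pi u$ with $|a_n'|\asymp qh^2$, and $a_n=O(qh^2)$ by Lemma \ref{lem:mean}. Lemma \ref{lem:compact}, applied to $\mu_n/(qh^2)$, gives $Q(\mu_{nU})=npa_n'^2\{1/2+o_p(1)\}$. By (\ref{expansion}) with $s=2$,
\[
T_n=T_n^0+\{1+o_p(1)\}t_n,
\]
for positive constants $t_n\asymp(Nh^8)^{1/2}$. Both claims follow.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:alt}}]
Now $\rho=N^{-1/4}$. By (\ref{window}), $h^s=o(\rho)$ and $\beta_n\to1$. Put $\phi_n(u)=q^{-1}E\{\theta_n(\vX_1)\delta_0(\vX)|U=u\}$, which has integral zero. Lemma \ref{lem:mean} gives $\mu_n=\rho q\{\phi_n+o(1)\}$ uniformly. By Lemma \ref{lem:compact},
\[
Q(\mu_{nU})=np\rho^2q^2\{\|\phi_n\|_2^2+o_p(1)\}=\sqrt N\{\|\phi_n\|_2^2+o_p(1)\}.
\]
Substitution in (\ref{expansion}) gives $T_n=T_n^0+\Theta_n+o_p(1)$.

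\medskip\noindent{\bf Part 1.} If $\delta=\delta(X_2)$, then $E\{\delta(X_2)\phi_n(U)\}=q^{-1}E(\theta_n\delta_0^2)\ge cE\delta_0^2$. By the Cauchy--Schwarz inequality, $\|\phi_n\|_2$ is bounded away from zero.

\medskip\noindent{\bf Part 2.} In this case $q=1$ eventually, $\theta_n\to1$ uniformly and $\tau_n\to\tau$, as shown above.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lp}}]
Consider the $K_n$-weighted Gram matrix of the monomials in $(\vX_{1j}-\vX_{1i})/h$, divided by $nh^D$. The intersection of $\cS$ with a ball of radius $ch$ centered in $\cS$ contains a ball of radius $c'h$. So the conditional mean of this matrix, given $\vX_{1i}$, has eigenvalues bounded away from zero. Since $nh^D/\log n\to\infty$, Bernstein's inequality and a union bound over $i$ show that, with probability tending to one, all $n$ matrices have bounded inverses and each ball of radius $Ch$ about a sample point contains at most $Cnh^D$ points. On this event the local polynomial weights satisfy
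\[
|\tilde w_{ij}|\le C(nh^D)^{-1}1\{\|\vX_{1i}-\vX_{1j}\|\le Ch\}.
\]
Put $B=I-(\tilde w_{ij})$. Then $\hat\xi=e+b$ with $e=B\zeta$, and $|b_i|\le Ch^s$ because the weights reproduce polynomials. Off the event redefine $B=I$ and $b=0$. With $\cA=\{1,\ldots,n\}$, the pair $(B,\cA)$ is $1$-regular, and $v_i=\sigma_i^2+o(1)$ uniformly.

Given $\cU$, the $\sigma_i^2$ are independent and bounded, with means $\nu(U_i)$, where $\nu(u)=E(\zeta^2|U=u)$. For a band matrix $L$, the sum $\sum L_{ij}\sigma_i^2\sigma_j^2$ therefore has conditional mean $\nu_U^\top L\nu_U$ and conditional variance $O(np^2)$. By Lemma \ref{lem:compact}, (\ref{lln}) holds with $\tau_n=\tau$, and Lemma \ref{lem:clt} applies. It remains to note that $|Q(b)|\le Cnph^{2s}=o(\sqrt{np})$ and $E\{Q(b,e)^2|\cX\}\le Cnp^2h^{2s}=o(np)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:any}}]
Adding a constant to all residuals changes neither $Q$ nor $\hat\tau$, so we may take $\hat\xi=\zeta-\Delta$. Under $H_0$ both $\zeta$ and $\Delta$ are measurable with respect to the field $\cG$ of Lemma \ref{lem:nbr}, with $Z=(\vX_1,Y)$.

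The function $\nu(u)=E(\zeta^2|U=u)=E\{\zeta^2g(u|Z)\}$ is bounded by $E(\zeta^2G)$, and $E(\zeta|U)=0$. Apply Lemmas \ref{lem:compact} and \ref{lem:clt} with $\vX_1$ replaced by a constant, $B=I$ and $q=1$. This gives $n^{-1/2}Q(\zeta)\dkonv N(0,V_p\tau^2)$ and $\|\Pi(\zeta)\|^2/(4n)\pkonv\tau^2$. We have $|\zeta|_G=O_p(1)$, and $|\Delta|_n\pkonv0$ because $G\ge1$. By (\ref{Pi}) and Lemma \ref{lem:bilinear}, $\|\Pi(\hat\xi)-\Pi(\zeta)\|^2=o_p(n)$. Hence $\hat\tau\pkonv\tau$.

Since $E\{\zeta g(u|Z)\}=0$ and $\|g_i\|_2^2\le G_i$,
\begin{equation}\label{bars}
E\|\bar\zeta\|_2^2\le n^{-1}E(\zeta^2G),\qquad\Omega_n=\|\bar\Delta\|_2^2\le|\Delta|_n^2\,\frac1n\sum_iG_i .
\end{equation}
Lemma \ref{lem:bilinear} now gives $\Delta^\top A\zeta=o_p(\sqrt n)$. All but a bounded number of the $\ell_i$ equal $1/\bar n$, and $\Delta$ is centered, so $|\ell^\top\Delta|\le C|\Delta|_n/\sqrt n$. Also $\ell^\top\zeta=O_p(n^{-1/2})$. From (\ref{Q}), and Lemma \ref{lem:bilinear} with $y=z=\Delta$,
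\begin{equation}\label{anyexp}
Q(\hat\xi)=Q(\zeta)+np\langle\bar\Delta,\Gamma_n\bar\Delta\rangle+o_p(\sqrt n+n\Omega_n).
\end{equation}

\medskip\noindent{\bf Part 1.} The first claim follows from (\ref{anyexp}) and $\|\Gamma_n\|\le1$. The second follows from (\ref{bars}) and $|\Delta|_G\le|\Delta|_n\max_iG_i^{1/2}=o_p(\sqrt n)|\Delta|_n$.

\medskip\noindent{\bf Part 2.} By Jensen's inequality and the assumption on $g$, $E\|\Gamma_ng_i-g_i\|_2^2\le Cn^{-1/2}$. Therefore
\[
\|\Gamma_n\bar\Delta-\bar\Delta\|_2^2\le|\Delta|_n^2\,\frac1n\sum_i\|\Gamma_ng_i-g_i\|_2^2=o_p(n^{-1/2}),
\]
and $\langle\bar\Delta,\Gamma_n\bar\Delta\rangle=\Omega_n+o_p(\Omega_n+n^{-1/2})$. With (\ref{anyexp}) this is the stated expansion. Call its second term $S_n$; it is nonnegative with probability tending to one. If (\ref{ZAlimit}) holds, then $\Xi_n+S_n$ and $\Xi_n$ have the same limit law, so $E\{\arctan(\Xi_n+S_n)-\arctan\Xi_n\}\to0$. As $\Xi_n$ is tight, this forces $S_n\pkonv0$.
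\end{proof}

\section{Some Detailed Derivations}

Lemmas \ref{lem:mean}--\ref{lem:cross} use the assumptions and notation introduced at the start of the proof of Theorem \ref{thm:null}.

\begin{lemma}\label{lem:mean}
Uniformly in $u$,
\[
\mu_n(u)=\rho E\{\theta_n(\vX_1)\delta_0(\vX)|U=u\}+O(qh^s)+o(q\rho).
\]
In particular, $|\mu_n|\le Cq\eta$.
\end{lemma}

\begin{proof}
Write $m=m_1+\rho\delta_1+\rho\delta_0$, where $\delta_1=E(\delta|\vX_1)$. By (\ref{Kstar}), the contribution of $m_1$ to $\mu_n(u)$ is $E\{r_n(\vX_1)g(u|\vX_1)\}$, where
\[
r_n(\vx)=-\int K_{\vx}^*(\vz)\{m_1(\vx+\vz)-m_1(\vx)\}f(\vx+\vz)\,d\vz .
\]
By Lemma \ref{lem:weights}(b), $|r_n|\le Cqh^{\min(s,1)}$, which suffices if $s\le1$. Let $s>1$. If $\vx$ is farther than $Ch$ from the boundary of $\cS$, then for $\|\vz\|\le Ch$,
\[
\{m_1(\vx+\vz)-m_1(\vx)\}f(\vx+\vz)=f(\vx)\nabla m_1(\vx)^\top\vz+O(h^s).
\]
The linear term integrates to zero because $K_{\vx}^*$ is even, so $|r_n(\vx)|\le Cqh^s$. The remaining $\vx$ have probability $O(h)$. Since $g$ is bounded, they contribute $O(qh^2)$.

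Extend $\delta_1$ by zero outside $\cS$. In the same way, the contribution of $\rho\delta_1$ is at most
\[
Cq\rho\sup_{\|\vz\|\le Ch}\int|\delta_1(\vx+\vz)-\delta_1(\vx)|\,d\vx=o(q\rho).
\]
Finally, for $j\ne i$ the variable $\delta_0(\vX_j)$ has mean zero given $\vX_i$ and all the $\vX_{1l}$. So $\rho\delta_0$ contributes only through $\rho B_{ii}\delta_0(\vX_i)$, which gives the main term.
\end{proof}

\begin{lemma}\label{lem:quad}
Let $(x,\phi,\epsilon)$ be either $(b,\mu_n,\kappa)$ or $(v,\nu_n,1)$. For every band matrix $L$,
\[
x^\top Lx=\phi_U^\top L\phi_U+O_p\big(\epsilon^2\sqrt{N(1+pq)}\big).
\]
The same bound holds for $Q(x)-Q(\phi_U)$.
\end{lemma}

\begin{proof}
Let $x^{(k)}$ be $x$ computed without observation $k$, with $x_k^{(k)}=0$. Both $x$ and $x^{(k)}$ vanish outside $\cA$ and have entries bounded by $C\epsilon$. In particular $|\phi|\le C\epsilon q$. For $i\ne k$, deleting observation $k$ changes the $i$th row of weights by $2w_{ik}$ in total absolute value. Also $|x_k|\le C\epsilon B_{kk}$. Hence
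\begin{equation}\label{delete}
|x_i-x_i^{(k)}|\le C\epsilon|B_{ik}|\quad\mbox{for all }i,k .
\end{equation}

\emph{Variances.} Apply the Efron--Stein inequality to the $\vX_{1k}$, given $\cU$. For $\cU$-measurable $y$, (\ref{delete}) and regularity give
\begin{equation}\label{linvar}
\Var(y^\top x|\cU)\le C\epsilon^2E\Big(\sum_{i\in\cA}y_i^2\,\Big|\,\cU\Big)\le C\epsilon^2q\|y\|^2 .
\end{equation}
Similarly $|(x-x^{(k)})^\top L(x+x^{(k)})|\le C\epsilon^2\sum_i|B_{ik}|n_i$, so that by (\ref{ni}),
\begin{equation}\label{quadvar}
E\,\Var(x^\top Lx|\cU)\le C\epsilon^4E\sum_in_i^2\le C\epsilon^4N(1+pq).
\end{equation}

\emph{Covariances.} Fix $i\ne j$. Given $\cU$, reveal the $\vX_{1k}$ one at a time, leaving $k=i$ and $k=j$ to the end. Let $d_k^i$ and $d_k^j$ be the martingale differences of $x_i$ and $x_j$ when $\vX_{1k}$ is revealed. Then $\Cov(x_i,x_j|\cU)=\sum_kE(d_k^id_k^j|\cU)$, and $d_k^i$ is unchanged if $x_i$ is replaced by $x_i-x_i^{(k)}$. For $k\ne i,j$, neither $\vX_{1i}$ nor $\vX_{1j}$ has been revealed. So (\ref{delete}), Lemma \ref{lem:weights}(d) and Jensen's inequality bound the conditional second moments of $d_k^i$ and $d_k^j$ by $C\epsilon^2E(\omega_k^2|\cU)$. For $k=i$, use $|d_i^i|\le C\epsilon$ and $E(|d_i^j|\,|\,\cU)\le C\epsilon E(w_{ji}|\cU)\le C\epsilon E(\omega_i|\cU)$. The case $k=j$ is symmetric. Thus
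\[
|\Cov(x_i,x_j|\cU)|\le C\epsilon^2E\Big(\omega_i+\omega_j+\sum_k\omega_k^2\,\Big|\,\cU\Big).
\]
Each $i$ has at most $2p$ indices $j\sim i$, so Lemma \ref{lem:weights}(d) yields
\begin{equation}\label{covsum}
E\sum_{i\sim j}|\Cov(x_i,x_j|\cU)|\le C\epsilon^2pq .
\end{equation}

\emph{Means.} Put $\tilde x=E(x|\cU)$ and $\hat x_i=E\{x_i|U_i,(\vX_k)_{k\ne i}\}$. Then $\tilde x_i=E(\hat x_i|\cU)$ and $\phi(U_i)=E(\hat x_i|U_i)$. By the inequalities of Jensen and Efron--Stein, with (\ref{delete}) and Lemma \ref{lem:weights}(d),
\begin{equation}\label{means}
E\|\tilde x-\phi_U\|^2\le\sum_iE\,\Var(\hat x_i|U_i)\le Cn\epsilon^2\sum_kE\omega_k^2\le C\epsilon^2q^2 .
\end{equation}
As $\|L\|\le Cp$ and $\|\phi_U\|\le C\sqrt n\,\epsilon q$, this gives $\tilde x^\top L\tilde x-\phi_U^\top L\phi_U=O_p(\epsilon^2\sqrt n\,pq^2)$. Now $pq\le\sqrt N$ and $\sqrt n\,pq^2\le\sqrt{Npq}$. Together with (\ref{quadvar}) and (\ref{covsum}), this proves the first claim.

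For the second claim, (\ref{linvar}) and (\ref{means}) give
\begin{equation}\label{grand}
\ell^\top x=\ell^\top\phi_U+O_p(\epsilon\sqrt{q/n}).
\end{equation}
Hence $np\{(\ell^\top x)^2-(\ell^\top\phi_U)^2\}=O_p\{\epsilon^2(\sqrt{Npq}+pq)\}$. The last term of (\ref{Q}) is $O(\epsilon^2)$ for both vectors.
\end{proof}

\begin{lemma}\label{lem:cross}
$Q(b,e)=O_p\{\sqrt N(\kappa+\eta\sqrt{pq})+1+pq\}$.
\end{lemma}

\begin{proof}
Given $\cX$, the variable $b^\top Ae$ has mean zero and variance at most $C\sum_{i\in\cA}(Ab)_i^2$. Put $y_i=(Ab)_i-(Ab^{(i)})_i$. By (\ref{delete}), $|y_i|\le C\kappa\sum_{j\sim i}|B_{ji}|$, so $y_i^2\le C\kappa^2n_i$. The variable $(Ab^{(i)})_i$ is determined by $\cU$ and $(\vX_{1l})_{l\ne i}$, and given these, $i\in\cA$ has probability at most $Cq$. Therefore
\[
E\sum_{i\in\cA}(Ab)_i^2\le CqE\sum_i(Ab^{(i)})_i^2+2E\|y\|^2\le CqE\|Ab\|^2+C\kappa^2N .
\]
Apply (\ref{linvar}) to the rows of $A$, and use (\ref{means}) and Lemma \ref{lem:mean}. This gives
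\[
E\|Ab\|^2\le C\kappa^2npq+Cp^2(nq^2\eta^2+\kappa^2q^2).
\]
Hence $E(b^\top Ae)^2\le CN(\kappa^2+pq\eta^2)$. Next, $\ell^\top e=O_p(\sqrt{q/n})$, and $\ell^\top b=O_p(q\eta+\sqrt{q/n})$ by (\ref{grand}). So $np(\ell^\top b)(\ell^\top e)=O_p(\eta\sqrt{Npq}+pq)$. Finally, $\sum\ell_ib_ie_i=O_p(1)$.
\end{proof}

For the last lemma, let $a^*(k)=\{1-(k+1)/p\}_+$, and let $\pi_0(t)$ be the expectation of $a^*$ under the Poisson law with mean $|t|$. Then $\int_{\mathbb R}\pi_0=2\sum_{k\ge0}a^*(k)=p-1$. Let $\Gamma_n$ be convolution with the probability density $n\pi_0(nt)/(p-1)$, acting on functions that are zero outside $[0,1]$.

\begin{lemma}\label{lem:bilinear}
In the setting of Lemma \ref{lem:nbr}, let $p$ be fixed and let $y,z$ be $\cG$-measurable vectors. Then $\sum_{i\sim j}y_i^2z_j^2=O_p(n|y|_n^2|z|_G^2)$, and
\[
y^\top Az=n(p-1)\langle\bar y,\Gamma_n\bar z\rangle+o_p(n\|\bar y\|_2\|\bar z\|_2)+O_p(\sqrt n\,|y|_n|z|_G).
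\]
\end{lemma}

\begin{proof}
We work on $E_n$, and all moments are conditional on $\cG$. Put $S=\sum_{i\sim j}y_i^2z_j^2$. Lemma \ref{lem:nbr}(b) gives $ES\le Cn|y|_n^2|z|_G^2$, which is the first claim.

Let $F=\sum_{i\ne j}y_iz_j\,a^*(|R_i-R_j|-1)$. It differs from $y^\top Az$ in a bounded number of terms, all with $i\sim j$, so the difference is at most $CS^{1/2}$. Deleting observation $k$ and recomputing the ranks alters only those terms $i\sim j$ for which $k$ equals, or lies between, $i$ and $j$. Each $k$ affects a bounded number of terms, and each term is affected by a bounded number of $k$. By the Efron--Stein inequality, $\Var F\le CES$. It remains to evaluate $EF$.

Let $I$ be the interval between $u$ and $u'$. Put $\pi_{ij}(u,u')=Ea^*(\#\{k\ne i,j:U_k\in I\})$, and let $\pi(u,u')$ be the same expectation with all $k$ counted. Then
\[
EF=\sum_{i\ne j}y_iz_j\iint g_i(u)g_j(u')\pi_{ij}(u,u')\,du\,du' .
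\]
By Lemma \ref{lem:nbr}(a), $\pi\le Ce^{-cn|I|}$ and $|\pi_{ij}-\pi|\le C(G_i+G_j)|I|e^{-cn|I|}$. In the term with $G_i$, bound $g_j$ by $G_j$ and use $\int g_i=1$, and treat the term with $G_j$ symmetrically. This gives $\iint g_ig_j|\pi_{ij}-\pi|\le CG_iG_j/n^2$. Likewise $\iint g_i(u)g_i(u')\pi\le CG_i/n$. We may thus replace $\pi_{ij}$ by $\pi$ and add the terms $i=j$. By the Cauchy--Schwarz inequality and $\sum G_k\le Cn$,
\[
\Big|EF-n^2\iint\bar y(u)\bar z(u')\pi(u,u')\,du\,du'\Big|\le C|y|_G|z|_G\le C\sqrt n\,|y|_n|z|_G .
\]

Finally, put $t=n|I|$. By the inequality of Le Cam (1960), the law of $\#\{k:U_k\in I\}$ is within total variation distance $\sum_kP_k(I)^2\le C\varepsilon_nt^2$ of the Poisson law with the same mean. That mean is within $\varepsilon_n(1+t)$ of $t$. Hence
\[
|\pi(u,u')-\pi_0(t)|\le C\min\{\varepsilon_n(1+t)^2,\,e^{-ct}\}.
\]
The integral of the right side over $t>0$ tends to zero. By Young's inequality, replacing $\pi$ by $\pi_0$ in the preceding display costs $o(n\|\bar y\|_2\|\bar z\|_2)$. This completes the proof.
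\end{proof}

\begin{thebibliography}{30}

\bibitem{AP} Akritas, M. G. and Papadatos, N. (2004). Heteroscedastic one-way ANOVA and lack-of-fit tests. \emph{Journal of the American Statistical Association}, 99, 368--382.

\bibitem{AGG} Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{The Annals of Probability}, 17, 9--25.

\bibitem{CCJ} Cattaneo, M. D., Crump, R. K. and Jansson, M. (2014). Small bandwidth asymptotics for density-weighted average derivatives. \emph{Econometric Theory}, 30, 176--200.

\bibitem{dJ} de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probability Theory and Related Fields}, 75, 261--277.

\bibitem{ES} Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{The Annals of Statistics}, 9, 586--596.

\bibitem{Esc} Escanciano, J. C. (2026). Locally robust kernel specification tests for conditional moment restrictions. arXiv:2607.24382.

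\bibitem{FL} Fan, Y. and Li, Q. (1996). Consistent model specification tests: omitted variables and semiparametric functional forms. \emph{Econometrica}, 64, 865--890.

\bibitem{LMP} Lavergne, P., Maistre, S. and Patilea, V. (2015). A significance test for covariates in nonparametric regression. \emph{Electronic Journal of Statistics}, 9, 643--678.

\bibitem{LV} Lavergne, P. and Vuong, Q. (2000). Nonparametric significance testing. \emph{Econometric Theory}, 16, 576--601.

\bibitem{LC} Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. \emph{Pacific Journal of Mathematics}, 10, 1181--1197.

\bibitem{Liu} Liu, M., Zhu, Q., Liao, J., Tian, L. and Zhou, D. (2026). Graph-based testing of conditional mean independence with applications to large language model evaluation. arXiv:2611.01773.

\bibitem{PCM} Lundborg, A. R., Kim, I., Shah, R. D. and Samworth, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. \emph{The Annals of Statistics}, 52, 2851--2878.

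\bibitem{Rob} Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, 335--421. Institute of Mathematical Statistics.

\bibitem{SP} Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{The Annals of Statistics}, 48, 1514--1538.

\bibitem{Shen} Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. \emph{The Annals of Statistics}, 48, 3589--3618.

\bibitem{SY} Song, X. and Yuan, J. (2026). A projection approach to nonparametric significance and conditional independence testing. arXiv:2602.15289.

\bibitem{WAV} Wang, L., Akritas, M. G. and Van Keilegom, I. (2008). An ANOVA-type nonparametric diagnostic test for heteroscedastic regression models. \emph{Journal of Nonparametric Statistics}, 20, 365--382.

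\bibitem{ZA12} Zambom, A. Z. and Akritas, M. G. (2012). Nonparametric model checking and variable selection. arXiv:1205.6761.

\bibitem{ZA14} Zambom, A. Z. and Akritas, M. G. (2014). Nonparametric lack-of-fit testing and consistent variable selection. \emph{Statistica Sinica}, 24, 1837--1858.

\bibitem{ZA15} Zambom, A. Z. and Akritas, M. G. (2015). Nonparametric significance testing and group variable selection. \emph{Journal of Multivariate Analysis}, 133, 51--60. Preprint arXiv:1205.6843.

\bibitem{ZW} Zambom, A. Z. and Wang, Q. (2026). Nonparametric testing and variable selection for ARCH-m(X) model. arXiv:2604.26843.

\end{thebibliography}
\end{document}
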